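\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathrm{T}_{(k)}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Projection onto the top-$k$-sum constraint in linear time and in few passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the worst-case cost of the exact Euclidean projection onto the top-$k$-sum constraint. Sorting-based methods take $O(n\log n)$ operations, and the sorting-free method of Pan and Yan has a guarantee of $O(n+k)$ iterations and $O((n+k)n^2)$ operations. From the Karush-Kuhn-Tucker (KKT) conditions we derive sign tests for the two thresholds that describe the solution. They yield a deterministic algorithm with $O(\log n)$ iterations and $O(n)$ operations on every input. They also remove the need to store the input: three sequential passes and $O(\sqrt n\log n)$ stored numbers determine the thresholds exactly, and a randomized version uses $2d-1$ passes and $O(n^{1/d}\log n)$ numbers. Conversely, we prove that $\lceil 3d/2\rceil$ passes require $\Omega(n^{1/d}/d^3)$ bits. Thus three is the least number of passes that allows sublinear memory, our memory bounds for three and five passes are optimal up to logarithmic factors, and for every fixed number of passes beyond one the projection needs polynomially more memory than finding the $k$-th largest entry.
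\end{abstract}

\section{Introduction}

Given $\vect a\in\R^n$, $k\in\{1,\dots,n\}$ and $r\in\R$, we study the projection problem
\begin{equation}\label{opt}
\min_{\vect x\in\R^n}\ \frac12\|\vect x-\vect a\|^2
\quad\text{subject to}\quad \T(\vect x):=\sum_{i=1}^k\vec x_i\le r,
\end{equation}
where $\vec x_i$ is the $i$-th largest entry of $\vect x$. The constraint bounds the conditional value at risk of $n$ equally likely scenarios~\cite{RU}. Iterative solvers for risk-constrained programs solve~\eqref{opt} at every step~\cite{LPDB,RC}, often with very large $n$.

Most exact methods begin by ordering $\vect a$. On sorted data, the grid search of Wu et al.~\cite{WDST} costs $O(k(n-k))$, and the methods of Roth and Cui~\cite{RC} and Luxenberg et al.~\cite{LPDB} cost $O(n)$. Roth and Cui also show that a partial sort is enough, but it may have to include all the entries. The root-finding framework of Wu and Ding~\cite{WD} likewise treats~\eqref{opt} after sorting, and Davis~\cite{Davis} obtains $O(n\log n)$ for the related ordered weighted $\ell_1$ ball. For unsorted input, the best worst-case bound in these works is $O(n\log n)$.

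The closest work is that of Pan and Yan~\cite{PY}. They describe the solution by two thresholds $(u^\star,l^\star)$, view this pair as the crossing of two monotone curves, and find it without sorting by an algorithm called EIPS. Their main theorem gives $O(n+k)$ iterations and $O((n+k)n^2)$ operations. Linear running time is observed only in their experiments, and EIPS keeps working arrays of length up to $n$.

We prove three results about this pair of thresholds.
\begin{itemize}
\item It can be computed deterministically with at most $\lceil\log_2k\rceil+\lceil\log_2(n-k+1)\rceil$ iterations and $O(n)$ operations (Theorem~\ref{thm:linear}).
\item It can be computed with $2d-1$ sequential passes over $\vect a$ while storing $O(n^{1/d}\log n)$ numbers (Theorem~\ref{thm:stream}). The answer is always exact. The memory bound holds with high probability, and for three passes it holds deterministically.
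\item Every algorithm with $\lceil3d/2\rceil$ passes needs $\Omega(n^{1/d}/d^3)$ bits of memory, even if it is randomized and has unlimited computing power (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab} compares the last two results with the cost of selection.

\begin{table}[ht]
\centering
\caption{Memory used with a fixed number of passes, up to logarithmic factors.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Passes & 1 & 2 & 3 & 4 & 5 & $p$\\
\midrule
Finding $\vec a_k$~\cite{MP} & $n$ & $n^{1/2}$ & $n^{1/3}$ & $n^{1/4}$ & $n^{1/5}$ & $n^{1/p}$\\
Projection, lower bound & $n$ & $n$ & $n^{1/2}$ & $n^{1/3}$ & $n^{1/3}$ & $n^{1/\lfloor(2p+1)/3\rfloor}$\\
Projection, upper bound & $n$ & $n$ & $n^{1/2}$ & $n^{1/2}$ & $n^{1/3}$ & $n^{1/\lceil p/2\rceil}$\\
\bottomrule
\end{tabular}
\end{table}

Our first algorithm follows the prune-and-search paradigm, used by Brucker~\cite{Brucker} for quadratic knapsack problems and recently by Condat~\cite{Condat} for the $\ell_{1,\infty}$ ball. Testing one pivot on each of two monotone curves is an idea found in Kirkpatrick and Snoeyink~\cite{KS}. The multidimensional search that Megiddo and Tamir~\cite{MT} apply to separable quadratic programs is another possible route to linear time, which we do not need. Narrowing an interval over several passes goes back to Munro and Paterson~\cite{MP}. Our lower bound starts from pointer chasing~\cite{NW}, as does the bound of Guha and McGregor~\cite{GM} for selection. Assadi et al.~\cite{AKZ} use a different two-curve problem to obtain streaming lower bounds for linear programming. The feature of~\eqref{opt} that we have to handle, and that we exploit in the lower bound, is that each threshold is determined by a sum over all the data evaluated at the other threshold.

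Section~\ref{sec:kkt} derives the sign tests. Sections~\ref{sec:linear} and~\ref{sec:stream} present and analyze the two algorithms. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation} We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\theta=\vec a_k$. Lists of entries keep multiplicities, so ties are allowed throughout. An operation is an arithmetic operation or a comparison of real numbers.

\section{KKT conditions and sign tests}\label{sec:kkt}

We recall the optimality conditions in Section~\ref{sub:kkt}. Sections~\ref{sub:one} and~\ref{sub:two} then show how to compare trial values with the unknown thresholds.

\subsection{KKT conditions}\label{sub:kkt}

Define
\[
P(t):=\sum_{i=1}^n(a_i-t)_+,\qquad \Phi(t):=P(t)+kt .
\]
The convex function $\Phi$, familiar from~\cite{RU}, has right derivative $k-|\{i:a_i>t\}|$. It is therefore nonincreasing on $(-\infty,\theta]$ and strictly increasing on $[\theta,\infty)$, with minimum $\Phi(\theta)=\T(\vect a)$. If $\Phi(\theta)\le r$, the solution is $\vect x^\star=\vect a$. In the rest of this section we assume $\Phi(\theta)>r$.

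The KKT conditions of~\cite{PY} can be written as
\begin{equation}\label{kkt}
f(u,l):=P(u)+kl-r=0,\qquad g(u,l):=\Phi(u)-\Phi(l)=0 .
\end{equation}
We also use the two maps
\[
F(t):=t-\frac{\Phi(t)-r}{k}=\frac{r-P(t)}{k},\qquad H(t):=t+\frac{\Phi(t)-r}{k}.
\]
They satisfy $F(t)<t<H(t)$ for all $t$, and $F$ is nondecreasing. The following characterization is essentially known~\cite{WDST,RC,PY}. We prove it for completeness.

\begin{lemma}\label{lem:kkt}
System~\eqref{kkt} has exactly one solution with $l^\star<\theta\le u^\star$, and the solution of~\eqref{opt} is
\begin{equation}\label{sol}
x_i^\star=a_i-(a_i-l^\star)_++(a_i-u^\star)_+,\qquad i\in[n].
\end{equation}
\end{lemma}

\begin{proof}
The continuous function $\Phi(u)-\Phi(F(u))$ is nonpositive at $\theta$. It tends to $+\infty$ with $u$, because $F(u)=r/k$ for large $u$. Let $u^\star\ge\theta$ be a zero and put $l^\star=F(u^\star)<u^\star$. Then~\eqref{kkt} holds, and $l^\star<\theta$ because $\Phi$ is injective on $[\theta,\infty)$. If two such solutions had $u<u'$, then $l=F(u)\le F(u')=l'$ and $\Phi(u)<\Phi(u')=\Phi(l')\le\Phi(l)$, a contradiction.

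Define $\vect x^\star$ by~\eqref{sol}, and let $\lambda=u^\star-l^\star$ and $\vect y=\vect a-\vect x^\star$. Since $(x_i^\star-l^\star)_+=(a_i-u^\star)_+$, we have $\T(\vect x^\star)\le kl^\star+P(u^\star)=r$. Next, $0\le y_i\le\lambda$ and $\sum_iy_i=P(l^\star)-P(u^\star)=k\lambda$. Hence $\langle\vect y,\vect z\rangle\le\lambda\T(\vect z)\le\lambda r$ for every feasible $\vect z$. Finally, $y_i(x_i^\star-l^\star)=\lambda(a_i-u^\star)_+$ gives $\langle\vect y,\vect x^\star\rangle=\lambda r$. Thus $\langle\vect a-\vect x^\star,\vect z-\vect x^\star\rangle\le0$, which characterizes the projection.
\end{proof}

\subsection{One-point tests}\label{sub:one}

Two successive evaluations of $P$ compare any number with either threshold, without knowledge of $\theta$. Part~(i) below extends to all real $t$ a sign test used in~\cite{PY}. Part~(ii) is its counterpart for $l^\star$, and it holds although $H$ need not be monotone.

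\begin{lemma}\label{lem:one}
For every $t\in\R$,
\[
\text{\rm(i)}\quad t>u^\star\iff\Phi(t)>\Phi(F(t)),\qquad\qquad
\text{\rm(ii)}\quad t>l^\star\iff\Phi(H(t))>\Phi(t).
\]
\end{lemma}

\begin{proof}
(i) If $t>u^\star$, then $l^\star\le F(t)<t$ and $\Phi(l^\star)=\Phi(u^\star)<\Phi(t)$, so convexity gives $\Phi(F(t))<\Phi(t)$. If $t\le u^\star$, then $F(t)\le l^\star$ and hence $\Phi(F(t))\ge\Phi(u^\star)$. As $t\in[F(t),u^\star]$, convexity gives $\Phi(t)\le\Phi(F(t))$.

(ii) Put $h=H(t)>t$. The definition of $H$ gives $\Phi(h)-\Phi(t)=f(h,t)$. Suppose $t>l^\star$. If $h\le u^\star$, then $f(h,t)>f(u^\star,l^\star)=0$. If $h>u^\star$, then $\Phi(l^\star)<\Phi(h)$ and $l^\star<t<h$, so $\Phi(t)<\Phi(h)$. Now suppose $t\le l^\star$. If $h\ge u^\star$, then $f(h,t)\le0$. Otherwise $h\in[t,u^\star]$ and $\Phi(u^\star)=\Phi(l^\star)\le\Phi(t)$, so $\Phi(h)\le\Phi(t)$.
\end{proof}

\subsection{A two-point test}\label{sub:two}

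A \emph{bracket} is a closed interval $I$ with endpoints $-\infty\le t^-<t^+\le\infty$, stored together with the list $V$ of entries in $(t^-,t^+)$ and with the number $N$ and the sum $A$ of the entries that are at least $t^+$. Its \emph{model}
\[
P_I(t):=A-Nt+\sum_{v\in V}(v-t)_+,\qquad t\in\R,
\]
agrees with $P$ on $I$. Cutting a bracket at an interior point and keeping one side takes $O(|V|+1)$ operations.

We call two brackets \emph{admissible} if $u^\star\in I_u\subseteq[\theta,\infty)$ and $l^\star\in I_l\subseteq(-\infty,\theta]$. Their data then satisfy
\begin{equation}\label{counts}
N_u+|V_u|\le k-1,\qquad N_l\ge k .
\end{equation}
For admissible brackets, put
\[
\hat f(u,l):=P_{I_u}(u)+kl-r,\qquad \hat g(u,l):=P_{I_u}(u)+ku-P_{I_l}(l)-kl .
\]

\begin{lemma}\label{lem:two}
At every $(u,l)\in\R^2$ the following implications hold:
\begin{align*}
&\text{\rm(a)}\quad \hat f\ge0,\ \hat g\ge0\ \Longrightarrow\ l^\star\le l,
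&&\text{\rm(b)}\quad \hat f\le0,\ \hat g\le0\ \Longrightarrow\ l^\star\ge l,\\
&\text{\rm(c)}\quad \hat f\ge0,\ \hat g\le0\ \Longrightarrow\ u^\star\ge u,
&&\text{\rm(d)}\quad \hat f\le0,\ \hat g\ge0\ \Longrightarrow\ u^\star\le u.
\end{align*}
\end{lemma}

\begin{proof}
Both functions vanish at $(u^\star,l^\star)$. On all of $\R^2$, $\hat f$ is nonincreasing in $u$ and strictly increasing in $l$. By~\eqref{counts}, $\hat g$ is strictly increasing in $u$ and nondecreasing in $l$. If $l<l^\star$, then $\hat f<0$ when $u\ge u^\star$, and $\hat g<0$ when $u<u^\star$. This proves~(a). If $u>u^\star$, then $\hat f<0$ when $l<l^\star$, and $\hat g>0$ when $l\ge l^\star$. This proves~(c). Reversing the inequalities proves (b) and~(d).
\end{proof}

\section{Two-Median Searching}\label{sec:linear}

\subsection{Implementation}

Algorithm~\ref{alg:tms} keeps the three-step layout of EIPS, but takes medians as trial points. Lemma~\ref{lem:two} does not let us choose which bracket shrinks. We therefore store the median of each list and the value of its model there, and recompute them only when that bracket is cut. An iteration then spends constant time on the bracket that does not shrink.

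\begin{algorithm}[ht]
\caption{Two-Median Searching}\label{alg:tms}
\DontPrintSemicolon
\KwData{$\vect a,k,r$}
\KwResult{$\vect x^\star$}
\textbf{Initialization step:} find $\theta$ by selection\;
\lIf{$\Phi(\theta)\le r$}{\Return $\vect a$}
Build the brackets $I_u=[\theta,\infty)$ and $I_l=(-\infty,\theta]$\;
\textbf{Pivot step:} \While{$V_u$ or $V_l$ is nonempty}{
  \lIf{$V_u\ne\emptyset$}{$u\gets$ lower median of $V_u$}
  \lIf{$V_l\ne\emptyset$}{$l\gets$ lower median of $V_l$}
  \lIf{$V_l=\emptyset$}{solve the linear equation $\hat f(u,l)=0$ for $l$}
  \lIf{$V_u=\emptyset$}{solve the linear equation $\hat g(u,l)=0$ for $u$}
  Use Lemma~\ref{lem:two} to cut one bracket with a nonempty list at its median\;
}
\textbf{Exact step:} solve~\eqref{linsys} for $(u^\star,l^\star)$ and \Return $\vect x^\star$ from~\eqref{sol}\;
\end{algorithm}

When both lists are empty, the equations $\hat f=\hat g=0$ read
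\begin{equation}\label{linsys}
-N_uu+kl=r-A_u,\qquad (k-N_u)u+(N_l-k)l=A_l-A_u .
\end{equation}

\subsection{Complexity analysis of Algorithm~\ref{alg:tms}}

\begin{theorem}\label{thm:linear}
For every input, Algorithm~\ref{alg:tms} returns the exact solution of~\eqref{opt} after at most $\lceil\log_2k\rceil+\lceil\log_2(n-k+1)\rceil$ iterations and $O(n)$ operations, with an absolute constant. Started from any admissible brackets, its Pivot and Exact steps find $(u^\star,l^\star)$ with $O(|V_u|+|V_l|+1)$ operations and memory, and without access to $\vect a$.
\end{theorem}

\begin{proof}
\textbf{Initialization step.} Deterministic selection among $m$ numbers takes $O(m)$ operations~\cite{BFPRT}, so this step costs $O(n)$. The brackets are admissible, with $|V_u|\le k-1$ and $|V_l|\le n-k$.

\textbf{Pivot step.} The required cut always exists. If both lists are nonempty, the four cases of Lemma~\ref{lem:two} cover all signs. If $V_l$ is empty, then $\hat f=0$, so (c) or (d) applies. If $V_u$ is empty, then $\hat g$ is affine in $u$ with slope $k-N_u\ge1$. It can thus be made zero, and (a) or (b) applies. We keep the side that the lemma guarantees to contain the threshold, so admissibility is preserved.

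A cut reduces a list of length $m$ to length at most $\lfloor m/2\rfloor$. Such a list is empty after at most $\lceil\log_2(m+1)\rceil$ cuts, which gives the iteration bound. With the stored values, the test costs $O(1)$. The cut, the new median and its model value cost $O(m)$. For each list these costs form a geometric series.

\textbf{Exact step.} The pair $(u^\star,l^\star)$ solves~\eqref{linsys}. The determinant $-N_u(N_l-k)-k(k-N_u)$ is negative by~\eqref{counts}, so there is no other solution.
\end{proof}

The order $O(n)$ is optimal, since the output has $n$ entries.

\section{Pipelined Probe Searching}\label{sec:stream}

We now suppose that $\vect a$ is too large to store. The algorithm knows $n,k,r$ and reads $a_1,\dots,a_n$ in this order in each \emph{pass}. It must either report that $\vect a$ is feasible or return the pair $(u^\star,l^\star)$ of Lemma~\ref{lem:kkt}. Afterwards~\eqref{sol} gives $x_i^\star$ whenever $a_i$ is next read. We do not count that reading as a pass in either the upper or the lower bound.

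\subsection{Implementation}

We run three searches on the same passes, one for each target $\tau\in\{\theta,u^\star,l^\star\}$. Each search keeps an open interval $(t^-,t^+)$, initially $\R$.

A \emph{probe} at a point $t\in(t^-,t^+)$ decides whether $t>\tau$. It can be launched at any position of a pass and runs for the next $2n$ reads. Its first $n$ reads see each entry once, and give $P(t)$ and $|\{i:a_i\ge t\}|$. For $\tau=\theta$, the answer is yes exactly when this count is below $k$. For the other targets, the remaining $n$ reads give $P(F(t))$ or $P(H(t))$, and Lemma~\ref{lem:one} supplies the answer. We then set $t^+\gets t$ if the answer is yes, and $t^-\gets t$ otherwise. A probe stores $O(1)$ numbers, and it is deleted as soon as its point leaves $(t^-,t^+)$.

The intervals are nested and nonempty. Moreover,
\begin{equation}\label{invariant}
t^-\le\tau<t^+
\end{equation}
holds for $\tau=\theta$ in all cases, and for the other two targets when $\vect a$ is infeasible. If $\vect a$ is feasible, those two searches follow the same rules and their results are ignored.

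Sampling for one pass and then waiting two passes for the probes would cost three passes per stage. We overlap the stages instead. The point is that, at position $i$ of a pass, the memory in use depends only on $a_1,\dots,a_i$, and the probes drawn from this prefix two passes earlier have just finished.

Fix $d\ge1$, and let $s=\lceil n^{1/d}\rceil$ and $q_j=\min\{1,s^j/n\}$. Let $K_1,\dots,K_d$ be independent random subsets of $[n]$, where $K_j$ contains each index independently with probability $q_j$. Thus $K_d=[n]$. Membership is drawn when it is needed and is not stored. At each read, the running probes are served first.

\textbf{Sampling step} (passes $1,\dots,2d-2$). In pass $2j-1$, for $j<d$, launch a probe at $a_i$ upon reading it if $i\in K_j$ and $a_i\in(t^-,t^+)$. Even passes only serve the running probes.

\textbf{Collection step} (pass $2d-1$). Maintain the bracket data $(V,N,A)$ of the entries read so far in this pass. When the interval shrinks, entries of $V$ that leave it on the right are added to $(N,A)$, and those that leave on the left are dropped. At the end, each search holds a bracket for the whole vector.

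\textbf{Exact step} (no pass). In the search for $\theta$ we have $N<k$ by~\eqref{invariant}. If $k-N\le|V|$, then $\theta$ is the $(k-N)$-th largest member of $V$. Otherwise $\theta=t^-$. The model gives $\Phi(\theta)$, and we report feasibility if $\Phi(\theta)\le r$. If not, we intersect the other two brackets with $[\theta,\infty)$ and $(-\infty,\theta]$, respectively, and find $(u^\star,l^\star)$ as in Theorem~\ref{thm:linear}.

\subsection{Memory analysis}

\begin{theorem}\label{thm:stream}
Let $n\ge4$ and $1\le d\le n$.
\begin{enumerate}
\item[\rm(i)] Pipelined Probe Searching makes $2d-1$ passes and always gives the exact answer. On every input, with probability at least $1-n^{-2}$, it stores $O(n^{1/d}\log n)$ numbers at all times.
\item[\rm(ii)] A deterministic variant makes three passes and stores $O(\sqrt n\log n)$ numbers.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Correctness.} The value $\theta$ and the feasibility decision are always correct. In the infeasible case, \eqref{invariant} and $l^\star<\theta\le u^\star$ show that the two intersected brackets have nonempty interiors and are admissible. Theorem~\ref{thm:linear} applies, and its memory is proportional to that of the brackets.

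\textbf{Part (i).} Let $1\le j<d$. For one of the searches, consider the moment after position $i$ of pass $2j+1$, and let
\[
C=\{h\le i: a_h\in(t^-,t^+)\}.
\]
Then $C\cap K_j=\emptyset$. Indeed, for $h\in K_j$ with $h\le i$, either $a_h$ was outside the interval when read in pass $2j-1$, or its probe has since been deleted or has finished. In each case $a_h$ is now outside the interval. The items of stage $j+1$ in memory, which are probes or members of $V$, have their indices in $C\cap K_{j+1}$.

Put $L=\lceil6(s+1)\ln n\rceil$. For a given input, at most $n^3$ nonempty index sets are defined by a prefix and an interval. Fix one of them, $C$, and examine its indices in turn. Given that an index lies in $K_j\cup K_{j+1}$, it misses $K_j$ with probability
\[
\frac{q_{j+1}(1-q_j)}{q_j+q_{j+1}(1-q_j)}\le\frac{s}{s+1}.
\]
If $C\cap K_j=\emptyset$ and $|C\cap K_{j+1}|\ge L$, the first $L$ such indices all miss $K_j$. This has probability at most $(s/(s+1))^L\le n^{-6}$. Also, $\Pr(|K_1|\ge L)\le(es/L)^L\le e^{-L}\le n^{-6}$. By a union bound, with probability at least $1-n^{-2}$ none of these events occurs for any $C$ and $j$.

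In that case each stage holds fewer than $L$ items during the pass in which it creates them, and later it only loses items. At most two stages are alive at once in each search. The memory is therefore $O(L)$.

\textbf{Part (ii).} We take $d=2$ and change only the choice of probes in pass one. We use the summary of Greenwald and Khanna~\cite{GK}. It is deterministic, reads $m\le n$ numbers once, stores $O(\epsilon^{-1}\log n)$ numbers, and for any requested rank returns an entry whose rank differs from it by at most $\epsilon m$. Ties are broken by position.

Let $B=\lceil\sqrt n\rceil$. For $h\ge1$, a block of level $h$ is a set of positions $\{(c-1)2^hB+1,\dots,c2^hB\}\subseteq[n]$ with $c$ an integer. Run the summary with $\epsilon=2^{-h}$ on the current block of each level. When a block ends, request the ranks $B,2B,\dots,2^hB$, launch probes at the answers, and discard its summary. Each level launches at most $n/B$ probes, and $2^h\le\sqrt n$. The probes and summaries thus occupy $O(\sqrt n\log n)$ numbers.

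Any $3B$ consecutive ranks in a block include all ranks within $B$ of some multiple of $B$. So an interval that avoids the probes of a block contains fewer than $3B$ of its entries. The prefix $[i]$ is a union of at most one block of each level and fewer than $2B$ other positions. After position $i$ of pass three, all probes of those blocks are outside $(t^-,t^+)$. Hence $|V|\le3B\log_2n+2B$ throughout that pass.
\end{proof}

\begin{remark}\label{rem:bits}
The number of passes does not depend on the precision of the data. If $\vect a$ and $r$ are integers of $w$ bits, every stored number is a rational of $O(w+\log n)$ bits. Theorem~\ref{thm:stream} can therefore be compared with the bit bound of the next section.
\end{remark}

\section{Memory lower bound}\label{sec:lower}

We encode a chain of table lookups in the digits of $u^\star$ and $l^\star$. The entries near each threshold form a $b$-ary tree of depth $d$, so $b$ can be of order $n^{1/d}$. One tree would carry only $d$ lookups. By passing information between the two trees through~\eqref{kkt}, we obtain $\lceil3d/2\rceil$ lookups.

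\subsection{Pointer chasing and gadgets}

Let $D=\{0,\dots,b-1\}$ with $b\ge2$. An instance of \emph{pointer chasing} consists of $X_0\in D$ and tables $X_1,\dots,X_p:D\to D$. Its \emph{path} is $c_0=X_0$, $c_j=X_j(c_{j-1})$. Bounds of the following kind are due to~\cite{NW,GM}. Appendix~\ref{app} proves the form we use.

\begin{lemma}\label{lem:pc}
Let $p\ge1$, and let a stream consist of segments $B_p,\dots,B_0$, in this order, where $B_j$ has fixed length and depends only on $X_j$. If a $p$-pass algorithm with $S$ bits of memory finds $c_p$ with probability at least $2/3$ on every instance, then $S\ge b/(18p^3)$.
\end{lemma}

Let $z,m,\nu,R,E$ be integers with $1\le\nu\le m-1$, $R\ge1$ and $E\ge mR$. The \emph{gadget} with center $z$ and parameters $(m,\nu,R,E)$ consists of $m$ entries: $\nu-1$ copies of $z+R$, one entry $z+E-(\nu-1)R$, $m-\nu-1$ copies of $z-R$, and one entry $z-E+(m-\nu-1)R$. Their mean is $z$, and their distances from $z$ lie in $[R,E]$. The contribution of the gadget to $P(t)$ is therefore
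\begin{equation}\label{gadget}
E-\nu(t-z)\quad\text{if }|t-z|\le R,\qquad\qquad m(z-t)_+\quad\text{if }|t-z|\ge E .
\end{equation}
Thus $E$ and $\nu$ control the value and the slope of $P$ near $z$, and have no effect far from $z$.

\subsection{Construction}

Let $d\ge1$ and $n\ge128^d$. Put $p=\lceil3d/2\rceil$, $k=\lfloor n/4\rfloor$ and $b=\lfloor n^{1/d}/64\rfloor$. Then $b\ge2$, $k\ge32$ and $2(2b)^d\le k/2$. For $0\le j\le p$, define the scales
\[
\Lambda=15k^2b,\qquad w_j=k\Lambda^{p-j},\qquad R_j=2bw_j,\qquad E_j=8kbw_j,\qquad U=\Lambda w_0 .
\]
The digits stored in the upper threshold are those with index in
\[
J=\{j:0\le j\le d,\ j\equiv d\ (\mathrm{mod}\ 2)\}\cup\{d+1,\dots,p\}.
\]
This set contains $p$ and exactly $d$ smaller indices. For any word $(c_0,\dots,c_j)$ over $D$, let $\Delta u_j=c_jw_j$ if $j\in J$, and $\Delta u_j=0$ otherwise. Let $u_j=U+\sum_{i\le j}\Delta u_i$ and $u_{-1}=U$. We suppress the dependence on the word.

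\textbf{Upper gadgets.} For each level $j\le p$ with $j=0$ or $j-1\in J$, and each possible value of $u_{j-1}$, place one gadget with center $u_{j-1}$ and parameters $(2,1,R_j,E_j+e_j)$. The correction $e_j$ is defined below. These gadgets have $n_U=2(1+b+\dots+b^d)\le k/2$ entries in total.

Let $Q(t)$ be their total contribution to $P(t)$ when all corrections are zero. This function does not depend on $X_0,\dots,X_p$. All the points $u_j$ lie in $[U,U+R_0]$. There the slopes of $Q$ lie in $[-k,-1]$, since the entry $U+E_0$ is farther to the right. Also, $Q(u_j)$ is a multiple of $k$. With $\Delta Q_j=Q(u_j)-Q(u_{j-1})$, define the integers
\begin{equation}\label{dl}
\Delta l_j=\begin{cases}c_jw_j,&j\notin J,\\ -\Delta Q_j/k,&j\in J,\ j\le d,\\ -c_jw_j,&j>d,\end{cases}
\qquad e_j=-\Delta Q_j-k\Delta l_j,
\end{equation}
and let $l_j=\sum_{i\le j}\Delta l_i$ and $l_{-1}=0$. Two properties follow from the bounds on the slopes.
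\begin{itemize}
\item[(P1)] We have $|\Delta u_j|,|\Delta l_j|\le bw_j$. Hence $\sum_{i\ge j}|\Delta u_i|$ and $\sum_{i\ge j}|\Delta l_i|$ are at most $R_j$.
\item[(P2)] For $j\le d$ and fixed $c_0,\dots,c_{j-1}$, the increment $\Delta l_j$ is zero at $c_j=0$, and it grows by at least $w_j/k$ when $c_j$ grows by one.
\end{itemize}
A level $j$ without upper gadgets satisfies $j\in J$ and $j\le d$, so $e_j=0$ there. On the other levels, $e_j$ is a function of $u_{j-1}$ and $c_j$, and for $j\ge1$ the center $u_{j-1}$ determines $c_{j-1}$. In each gadget we evaluate $e_j$ at $c_j=X_j(c_{j-1})$, or at $c_0=X_0$ when $j=0$.

\textbf{Lower gadgets.} For each $0\le j\le d$ and each word $(c_0,\dots,c_{j-1})$, place one gadget of level $j$ with center $l_{j-1}$. These words form a $b$-ary tree. Define
\[
n_{d+1}=0,\qquad \mu_j=1+(b-1)n_{j+1},\qquad n_j=\mu_j+1+bn_{j+1}.
\]
A gadget of level $j$ will have $\mu_j+1$ entries, so a subtree rooted at level $j$ has $n_j$ entries. Downward induction gives $n_j\le2(2b)^{d-j}$, whence $\sum_j\mu_j\le n_0\le k/2$. Put
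\begin{equation}\label{yj}
M_j=3k-\sum_{j<i\le d}\mu_i\quad(-1\le j\le p),\qquad y_j=k\Delta u_j+(M_j-2k)\Delta l_j\quad(0\le j\le p).
\end{equation}
For $j>d$ we have $M_j=3k$ and hence $y_j=0$.

To specify the gadget at $(c_0,\dots,c_{j-1})$, extend this word by $c_j=X_j(c_{j-1})$, or by $c_0=X_0$ when $j=0$. Its \emph{higher subtrees} are those rooted at $(c_0,\dots,c_{j-1},c)$ with $c>c_j$. There are none if $j=d$. Let $Y_j$ be the sum of $m'(z'-l_{j-1})$ over the gadgets in the higher subtrees, where $m'$ is the size and $z'$ the center. The parameters of the gadget are
\[
(m,\nu,R,E)=(\mu_j+1,\ 1+c_jn_{j+1},\ R_j,\ E_j+y_j-Y_j).
\]
Sizes and centers do not depend on the instance. So all gadgets of level $j$, upper or lower, depend on the instance only through $X_j$. The choice of $\nu$ makes the number of entries above the lower threshold independent of the path, as padding does in lower bounds for selection~\cite{GM}.

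By (P1) and (P2), $|e_j|\le2kbw_j$, $0\le y_j\le2kbw_j$ and $0\le Y_j\le kbw_j$. Every gadget of level $j$ is therefore well defined, with
\begin{equation}\label{size}
mR\le kbw_j\le E\le10kbw_j .
\end{equation}
Let $W=kbw_0$, so that $U=15kW\ge480W$. The upper entries lie within $11W$ of $U$, and the lower entries lie within $11W$ of $0$.

\textbf{Fixed entries.} Set $r=Q(U)$. Add $M_{-1}-n_U\in[2k,3k]$ integer \emph{fillers}, differing from one another by at most one, so that the fillers and the upper entries together have sum
\begin{equation}\label{fill}
r+kU-\sum_{j=0}^dE_j .
\end{equation}
The sum of the upper entries is independent of the instance, so the fillers are too. That sum lies in $[n_UU,n_UU+W]$, while $0\le r\le6kW$ and $\sum_jE_j\le16W$. The mean of the fillers thus lies in $[U/6-8W,\,U/2+8W]$, and every filler lies in $(11W,U-11W)$. We have used at most $3k+k/2\le n$ entries, and we complete the vector with copies of $-U$.

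Segment $B_j$ of the stream consists of the gadgets of level $j$. The fixed entries are appended to $B_0$.

\subsection{Analysis of the construction}

\begin{lemma}\label{lem:embed}
The constructed vector is infeasible, and $(u^\star,l^\star)=(u_p,l_p)$, where $u_p$ and $l_p$ are evaluated on the path $(c_0,\dots,c_p)$.
\end{lemma}

\begin{proof}
Call a gadget \emph{active} if the digits that define it agree with the path. For an upper gadget these are only the digits with index in $J$. By (P1), the first case of~\eqref{gadget} applies to active upper gadgets at $t=u_p$, and to active lower gadgets at $t=l_p$.

Consider an inactive gadget of level $j$ whose digits first differ from the path at index $i<j$. By (P1), (P2) and the definition of $\Delta u_i$, the distance from its center to $u_p$ or $l_p$, respectively, is at least
\[
w_i/k-2R_{i+1}=(15k-4)bw_{i+1}\ge10kbw_j .
\]
The center lies to the right exactly when its $i$-th digit exceeds $c_i$. By~\eqref{size}, the second case of~\eqref{gadget} applies.

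Only upper entries exceed $u_p$, and only the active corrections affect their contribution. By~\eqref{dl},
\begin{equation}\label{Pu}
P(u_p)=Q(u_p)+\sum_{j=0}^pe_j=Q(U)-kl_p=r-kl_p .
\end{equation}
At $l_p$, the active lower gadget of level $j$ and its higher subtrees together contribute
\begin{align*}
&\bigl[E_j+y_j-Y_j-(1+c_jn_{j+1})(l_p-l_{j-1})\bigr]+\bigl[Y_j-(b-1-c_j)n_{j+1}(l_p-l_{j-1})\bigr]\\
&\qquad=E_j+y_j-\mu_j(l_p-l_{j-1}).
\end{align*}
The other lower gadgets and the copies of $-U$ contribute nothing. The upper entries and the fillers contribute the quantity~\eqref{fill} minus $M_{-1}l_p$. We add these terms and use $l_p-l_{j-1}=\sum_{i\ge j}\Delta l_i$ and~\eqref{yj}:
\begin{equation}\label{Pl}
P(l_p)=r+kU+\sum_{i=0}^p(y_i-M_i\Delta l_i)=r+ku_p-2kl_p .
\end{equation}
Equations~\eqref{Pu} and~\eqref{Pl} give $f(u_p,l_p)=g(u_p,l_p)=0$. At most $k/2$ entries exceed $u_p$ and at least $2k$ exceed $l_p$, so $l_p<\theta\le u_p$. Finally, $\Phi(\theta)\ge P(u_p)+k\theta>r$. Lemma~\ref{lem:kkt} identifies the pair.
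\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $d\ge1$, $n\ge128^d$ and $k=\lfloor n/4\rfloor$. Suppose an algorithm makes at most $\lceil3d/2\rceil$ passes and returns $(u^\star,l^\star)$ with probability at least $2/3$ on every infeasible input in which $\vect a$ and $r$ are integers of $O(d\log n)$ bits. Then it uses at least $\kappa n^{1/d}/d^3$ bits of memory.
\end{theorem}

\begin{proof}
The constructed entries and $r$ are integers of absolute value at most $2U=2k\Lambda^{p+1}$, so they have $O(d\log n)$ bits. The numbers $n,k,r$ do not depend on the instance. By Lemma~\ref{lem:embed},
\[
u^\star/k=\Lambda^{p+1}+\sum_{j\in J}c_j\Lambda^{p-j}\equiv c_p\pmod\Lambda ,
\]
so the algorithm finds $c_p$. Lemma~\ref{lem:pc} gives $S\ge b/(18p^3)$, and we have $b\ge n^{1/d}/128$ and $p\le2d$.
\end{proof}

\begin{remark}
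For a given number $p$ of passes, the choice $d=\lfloor(2p+1)/3\rfloor$ gives the second row of Table~\ref{tab}. In particular, two, three and five passes need $\Omega(n)$, $\Omega(n^{1/2})$ and $\Omega(n^{1/3})$ bits. With polylogarithmic memory, the optimal number of passes is $\Theta(\log n/\log\log n)$. Indeed, Theorem~\ref{thm:stream} with $d=\lceil\log n/\log\log n\rceil$ stores $O(\log^2n)$ numbers, while Theorem~\ref{thm:lower} with $d=\lfloor\log n/((C+4)\log\log n)\rfloor$ rules out $\log^Cn$ bits for fixed $C$ and large $n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Sign tests for the two KKT thresholds reduce the worst-case cost of sorting-free projection onto the top-$k$-sum constraint from $O((n+k)n^2)$ to the optimal $O(n)$. They also give exact algorithms with a constant number of passes and sublinear memory. Together with the lower bound, these determine the memory exponent for one, two, three and five passes. For four passes and for six or more, our bounds do not meet, and for large $p$ the exponent lies between roughly $3/(2p)$ and $2/p$. We also do not know whether Theorem~\ref{thm:stream}(i) can be derandomized for $d\ge3$. All guarantees here concern exact arithmetic. We have not run experiments, and a numerical comparison with EIPS remains to be done.

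\appendix
\section{Proof of Lemma~\ref{lem:pc}}\label{app}

Choose $X_0$ and all table entries independently and uniformly from $D$. By averaging, we may fix the random choices of the algorithm and keep success probability at least $2/3$. Let $Z_j$ consist of $c_0,\dots,c_{j-1}$ and the memory states at the ends of all segments in the first $j$ passes. Let $\varepsilon_j$ be the expected total variation distance between the law of $c_j$ given $Z_j$ and the uniform law. Then $\varepsilon_0=0$.

Fix $j<p$. Let $Z'$ consist of $Z_j$ and the states after $B_p,\dots,B_{j+1}$ in pass $j+1$. Once the values of all recorded states and digits are fixed, each of them imposes a condition on a single $X_i$. Hence $X_0,\dots,X_p$ are independent given $Z_j$, and also given $Z'$. This has two consequences.
\begin{itemize}
\item The additional conditions in $Z'$ concern only $X_{j+1},\dots,X_p$. So $c_j$ has the same law given $Z'$ as given $Z_j$.
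\item The variable $Z_{j+1}$ consists of $Z'$ and a function of $(Z',X_0,\dots,X_j)$. So $X_{j+1}$ has the same law given $Z_{j+1}$ as given $Z'$.
\end{itemize}
For $c\in D$, let $\delta(Z',c)\in[0,1]$ be the total variation distance between the law of $X_{j+1}(c)$ given $Z'$ and the uniform law. The two consequences give
\[
\varepsilon_{j+1}=\mathbb E\,\delta(Z',c_j)\le\varepsilon_j+\frac1b\sum_{c\in D}\mathbb E\,\delta(Z',c).
\]
Write $\mathsf I$ for mutual information in nats. By the inequalities of Pinsker and Jensen, and by the independence of the table entries,
\[
\frac1b\sum_{c\in D}\mathbb E\,\delta(Z',c)\le\Bigl(\frac1{2b}\sum_{c\in D}\mathsf I(X_{j+1}(c);Z')\Bigr)^{1/2}\le\Bigl(\frac{\mathsf I(X_{j+1};Z')}{2b}\Bigr)^{1/2}.
\]
Let $X'$ denote all the $X_i$ with $i\ne j+1$. Given $X'$, the variable $Z'$ is determined by the $j+1$ states recorded just after segment $B_{j+1}$. Since $X'$ is independent of $X_{j+1}$,
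\[
\mathsf I(X_{j+1};Z')\le\mathsf I(X_{j+1};Z'\mid X')\le(j+1)S\ln2\le pS .
\]
It follows that $\varepsilon_p\le p\sqrt{pS/(2b)}$. The output is a function of $Z_p$, so it equals $c_p$ with probability at most $1/b+\varepsilon_p$. Thus $\varepsilon_p\ge1/6$, which gives $S\ge b/(18p^3)$. \qed

\end{document}
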